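# The Computational Sample Complexity of Sparse Multi-Index Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression models in which the response depends on a Gaussian vector in $\mathbb R^p$ through a fixed number of linear forms that involve $k$ coordinates in total. Mixed sparse linear regression, sparse phase retrieval and sparse mixtures of experts are special cases. For every link function and every limiting distribution of the coefficients, we give a formula for the sample size needed for efficient recovery. When $k\le\sqrt p$, the threshold is $k^{s^\star}$ for an explicit integer or half-integer $s^\star$. Up to polylogarithmic factors, a polynomial-time algorithm succeeds above it, and we prove unconditionally that low-degree estimators fail below it. The link alone does not determine the exponent. For example, one mixture of two linear experts requires $k$, $k^{3/2}$ or $k^2$ samples, depending on how the supports overlap. We also show that the worst-case exponent equals the generative leap of the link, and we identify exactly which two-component mixed sparse linear regressions are hard to recover.

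## 1 Introduction

This work studies the recovery of several sparse signals that are observed only through a common, possibly random, link function.

**Definition 1 (Sparse multi-index regression).** Fix an integer $r\ge1$ and a Markov kernel $\mathsf P$ from $\mathbb R^r$ to $\mathbb R$, called the *link*. Let $2\le k\le p$, and let $B\in\mathbb R^{p\times r}$ have orthonormal columns and at most $k$ nonzero rows. The data $(X,y)$ consist of $n$ independent pairs
$$x_i\sim\mathcal N(0,I_p),\qquad y_i\sim\mathsf P(\,\cdot\mid B^\top x_i).$$
The task is to estimate the projector $BB^\top$.

Two-component mixed sparse linear regression (MSLR) is an example. Write its signals as $\beta_1=B\theta_1$ and $\beta_2=B\theta_2$, where $\theta_1,\theta_2$ span $\mathbb R^r$. The response is $\langle x,\beta_1\rangle$ with probability $\phi$ and $\langle x,\beta_2\rangle$ otherwise, plus $\mathcal N(0,\sigma^2)$ noise.

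Arpino and Venkataramanan [AV23] asked how symmetry and sparsity together determine the difficulty of this problem. They showed that low-degree detection needs about $k^2$ samples when $\phi=1/2$ and $\beta_1=-\beta_2$. Otherwise, at fixed signal-to-noise ratio, a thresholding rule called CORR detects with $O(k\log p)$ samples. For recovery, they run CORR to find the joint support and then apply a dense algorithm. This requires that no coordinate cancels in $\phi\beta_1+(1-\phi)\beta_2$.

We answer their question for recovery, and for every link. The answer depends on the joint distribution of the coefficients, which we describe first.

**Signal profiles.** A *profile* is a law $\pi$ on $\mathbb R^r$ such that $\xi\sim\pi$ satisfies $\xi\overset d=-\xi$ and $\mathbb E\,\xi\xi^\top=I_r$. Let $B_j$ denote the $j$th row of $B$. The class $\mathcal B(\pi,\epsilon)$ consists of the matrices in Definition 1 for which
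$$W_2\Big(\frac1{2k}\sum_{j\in S}\big(\delta_{\sqrt kB_j}+\delta_{-\sqrt kB_j}\big),\ \pi\Big)\le\epsilon .$$
Here $S$ is a set of $k$ indices containing all nonzero rows, and $W_2$ is the Wasserstein distance. A profile records how the supports overlap and how the entries are related on the overlaps. It may be discrete or continuous.

**Notation.** $P_U$ is the orthogonal projector onto $U$. Tensors are also read as multilinear forms. The letters $C,c$ denote positive constants independent of $n,k,p$ and the degree $D$, and $\tilde O$ hides powers of $\log p$. We put
$$\kappa=\min\{k,\sqrt p\},\qquad\text{so that}\qquad \sqrt k\le\kappa\le k.$$

Let $\gamma$ be the standard Gaussian density and let $H_s=(-1)^s\nabla^s\gamma/(\sqrt{s!}\,\gamma)$ be the normalized Hermite tensor. For a standard Gaussian $x$ and a matrix $V$ with orthonormal columns,
$$\mathbb E\langle H_s(x),A\rangle^2\le\|A\|_F^2,\qquad \mathbb E[H_s(x)\mid V^\top x]=V^{\otimes s}H_s(V^\top x).\tag{1}$$
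We also use Gaussian hypercontractivity [Jan97]: for $q\ge2$ and a polynomial $f$ of degree at most $d$,
$$\|f\|_q\le(q-1)^{d/2}\|f\|_2.\tag{2}$$

### 1.1 Our Contributions

**A formula for the threshold.** Suppose that some linear combinations of the signals have been estimated. The signals then split into three parts.

- The *known* part can be predicted coordinate by coordinate from the estimates.
- The *located* part is what remains on the coordinates where the estimates are nonzero.
- The *hidden* part lies on the other coordinates.

A moment of the data that involves $a$ hidden directions and $b$ located directions becomes usable at $\kappa^ak^{b/2}$ samples. Known directions cost nothing. The threshold $N^\star$ is the cost of the cheapest informative moment in the least favorable state of knowledge.

**Computational lower bounds.** Below $N^\star$, every low-degree estimator has squared error at least $1-o(1)$, which is the error of missing a whole direction (Theorem 4). The bound concerns estimation itself and uses no conjecture or reduction.

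**Algorithms.** A polynomial-time algorithm succeeds with $\tilde O(\max\{k,N^\star\})$ samples (Theorem 5). It alternates between finding coordinates and finding directions. The two bounds match whenever $N^\star\ge k$, which always holds for $k\le\sqrt p$.

Table 1 lists some consequences. There $g^\star$ is the generative leap of the link, recalled in Section 2.1.

| Model | Previous work | This work |
|---|---|---|
| Any link, worst-case signals | $k^{g^\star}$ for $r=1$ [CWLYW25] | $k^{g^\star}$ for all $r$ |
| Any link, any profile | | $k^{s^\star}$ |
| Two-component MSLR | $k^2$ in symmetric cases, $k$ if no coordinate cancels [AV23] | exact criterion for $k$ or $k^2$ |
| Two experts with a linear gate | | $k$, $k^{3/2}$ and $k^2$ all occur |

*Table 1. Thresholds for recovery when $k\le\sqrt p$, up to logarithmic factors.*

### 1.2 Connections to Previous Work

Before [AV23], quadratic barriers for symmetric MSLR were obtained through statistical queries [FLWY18] and through reductions [BB20]. Chen et al. [CWLYW25] treated sparse single-index models with general links. In a single-index model there is no intermediate state of knowledge, so located directions do not arise.

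The closest general result is that of Damian, Lee and Bruna [DLB25]. They showed that the dense problem with a uniformly random subspace has threshold $p^{\max\{1,g^\star/2\}}$. Their lower bound concerns testing. Learning in stages also appears in [ABM23, TDD+24, DIKR25, LM26]. Our formula returns the exponent of [DLB25] when $p=k$ and $\pi$ is Gaussian. To our knowledge, the dependence on the profile and the thresholds that mix hidden and located directions are new.

Several of our tools come from earlier work.

- Screening followed by a dense method is the recovery strategy of [AV23]. Screening by squared norms is familiar from sparse PCA [JL09].
- Our spectral step is the rectangular unfolding of [ZT15], with the diagonal terms removed as in [DLB25].
- The conditional mean that defines the known part is the usual denoiser in approximate message passing; see [TV23] for mixed regression.
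- Our overlap calculation follows [KWB22, AV23, DLB25].
- Bounding estimation error through a nearly orthonormal basis is an idea of [CGGV25]. Here we obtain near-orthonormality from hypercontractivity.

### 1.3 The Low-Degree Method

We use the estimation framework of Schramm and Wein [SW22]. A *degree-$D$ estimator* is a matrix $F(X,y)$ whose entries are polynomials of degree at most $D$ in $X$. Their coefficients may be arbitrary measurable functions of $y$.

Failure of all estimators of polylogarithmic degree is commonly taken as evidence against polynomial-time algorithms. It is not a proof of hardness, and exceptions are known [BHJK25, JV26]. In particular, lattice methods can succeed for noiseless links with discrete signals [GKZ21]. Throughout, "hard" refers to low-degree estimators.

## 2 Main Results

### 2.1 The threshold

Let $z\sim\mathcal N(0,I_r)$ and $y\sim\mathsf P(\cdot\mid z)$. For $s\ge1$ and $t\in\mathbb Q$, define the symmetric tensor
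$$\zeta_{s,t}=\mathbb E[\mathbf 1\{y\le t\}H_s(z)].$$
By (1), a sample from Definition 1 satisfies
$$\mathbb E[\mathbf 1\{y\le t\}H_s(x)]=B^{\otimes s}\zeta_{s,t}.\tag{3}$$

We assume that the link uses all $r$ directions:
$$\text{for every }v\ne0,\text{ there are }s,t\text{ with }\zeta_{s,t}(v,\cdot,\dots,\cdot)\neq0.\tag{4}$$
Otherwise it factors through a proper subspace, and $r$ can be reduced. Since $r$ is finite, finitely many pairs $(s,t)$ suffice in (4).

For a proper subspace $U\subset\mathbb R^r$, let $g(U)$ be the least $a\ge1$ such that some $\zeta_{s,t}$ is nonzero on $(U^\perp)^a\times U^{s-a}$. By (4), these numbers are bounded. Their maximum $g^\star$ is the generative leap of [DLB25]; see Appendix C.

**Definition 2.** Let $U\subseteq\mathbb R^r$ be a subspace, let $\xi\sim\pi$, and put $m=\mathbb E[\xi\mid P_U\xi]$. Define
$$Q_0=\mathbb E\,mm^\top,\qquad Q_1=\mathbb E\big[(\xi-m)(\xi-m)^\top\mathbf 1\{P_U\xi\ne0\}\big],\qquad Q_2=\mathbb E\big[\xi\xi^\top\mathbf 1\{P_U\xi=0\}\big].$$
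Their ranges $\mathcal V_0,\mathcal V_1,\mathcal V_2$ are the *known*, *located* and *hidden* spaces. We call $U$ *incomplete* if $\mathcal V_0\ne\mathbb R^r$.

A pair of nonnegative integers $(a,b)\neq(0,0)$ is *active* at $U$ if some $\zeta_{s,t}$ is nonzero on
$$\mathcal V_2^{\,a}\times\mathcal V_1^{\,b}\times\mathcal V_0^{\,s-a-b}.$$
Finally, set
$$N(U)=\min_{(a,b)\text{ active at }U}\kappa^ak^{b/2},\qquad N^\star=\max_{U\text{ incomplete}}N(U).$$

When $k\le\sqrt p$, we have $N^\star=k^{s^\star}$, where
$$s^\star=\max_{U\text{ incomplete}}\ \min_{(a,b)\text{ active at }U}\Big(a+\frac b2\Big).$$

**Lemma 3.** We have $Q_0+Q_1+Q_2=I$ and $U\perp\mathcal V_1+\mathcal V_2$. Moreover, $\kappa^{g(\{0\})}\le N^\star\le\kappa^{g^\star}$.

*Proof.* By symmetry of $\pi$, we have $m=0$ almost surely on $\{P_U\xi=0\}$. Hence $Q_1+Q_2=\mathbb E(\xi-m)(\xi-m)^\top=I-Q_0$. This matrix annihilates $U$, because $P_U(\xi-m)=0$.

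Every $v\in\mathcal V_0^\perp$ equals $Q_1v+Q_2v$, so it lies in $\mathcal V_1+\mathcal V_2$. By multilinearity, an incomplete $U$ therefore has an active pair with $a+b=g(\mathcal V_0)\le g^\star$. For $U=\{0\}$ we have $\mathcal V_0=\mathcal V_1=\{0\}$, and so $N(U)=\kappa^{g(\{0\})}$. ∎

In particular, every pair with $\kappa^ak^{b/2}\le N^\star$ satisfies $a+b\le2g^\star$. Only finitely many pairs matter.

### 2.2 Lower bounds

**Theorem 4 (Low-degree lower bound for recovery).** Fix a link, a profile $\pi$ and $\epsilon>0$. There is a constant $C$ such that, whenever $C\le k\le p$, some prior supported on $\mathcal B(\pi,\epsilon)$ has the following property. For all $n,D\ge1$, every degree-$D$ estimator satisfies
$$\mathbb E\|F(X,y)-BB^\top\|_F^2\ \ge\ 1-CD\Big(\frac n{N^\star}\Big)^{1/(8g^\star)}-\frac Ck .$$

Thus estimators of polylogarithmic degree fail at a polylogarithmic factor below $N^\star$. If $n\le N^\star k^{-\delta}$ for a fixed $\delta>0$, the degree must be at least a power of $k$.

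Suppose that $\pi$ has finite support and rational weights, as for ternary signals with prescribed overlaps. Then, for $k$ divisible by a suitable constant, the prior can be taken to be a uniformly random signed row permutation of a single matrix. We verify this at the end of Appendix A.

### 2.3 Algorithms

**Theorem 5 (Efficient recovery at the threshold).** Fix a link and a profile $\pi$. There are $\epsilon,C>0$ and a polynomial-time algorithm with the following guarantee. If $B\in\mathcal B(\pi,\epsilon)$ and
$$n\ge C\max\{k,N^\star\}\log^Cp,$$
then, with probability at least $1-C/\log p$, the algorithm returns a rank-$r$ projector $\hat\Pi$ and a set $\hat S$ such that
$$\|\hat\Pi-BB^\top\|_F\le C\sqrt{\frac{k\log p}n},\qquad \Big\{j:\|B_j\|\ge C\sqrt{\tfrac{\log p}n}\Big\}\subseteq\hat S\subseteq\{j:B_j\ne0\}.$$

The algorithm is given $k$. Running time is counted in real arithmetic, with singular value decompositions and elementary functions as primitives.

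To describe the algorithm, put
$$\omega(u)=\min\{1,(|u|-1)_+\},\qquad \Omega(w)=\operatorname{diag}\big(\omega(\sqrt k\,w_j)\big)_{j\le p}.$$
The matrix $\Omega(w)$ has at most $k\|w\|^2$ nonzero entries.

A *program* starts with the list $\{0\}\subset\mathbb R^p$ and executes a fixed finite sequence of instructions. Each instruction is applied to every tuple from the current list, and the results are appended. There are four kinds.

1. **Combine:** $(w,w')\mapsto qw+q'w'$, for specified $q,q'\in\mathbb Q$.
2. **Transform:** $w\mapsto k^{-1/2}\sin(\sqrt k\,w)$, applied entrywise.
3. **Restrict:** $(w,w')\mapsto\Omega(w)w'$.
4. **Query**, with specified $a,b,s,t$: given $w_0,\dots,w_{s-a-b}$, use fresh samples to estimate
$$T=\big(B^{\otimes a}\otimes(\Omega(w_0)B)^{\otimes b}\big)\,\zeta_{s,t}(\cdot,\dots,\cdot,B^\top w_1,\dots,B^\top w_{s-a-b}).\tag{5}$$
Return the top $r$ left singular vectors of the estimate, flattened along its first argument.

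The length of the list and the norms of its members are bounded in terms of the program alone. The algorithm runs a program chosen according to the link and the profile. It then makes one last round of queries with $(a,b)=(1,0)$ and outputs the top singular space of the estimated vectors.

### 2.4 Special cases

**Corollary 6 (Worst-case, Gaussian and generic signals).** Fix a link.

(a) The guarantees of Theorem 5 hold for every $B$ in Definition 1 with $\tilde O(\max\{k,\kappa^{g^\star}\})$ samples. Some profile has $N^\star=\kappa^{g^\star}$.

(b) If $\pi=\mathcal N(0,I_r)$, then $s^\star=\max\{g(\{0\}),\,g^\star/2\}$.

(c) Let $\pi$ be uniform on $\pm\xi_1,\dots,\pm\xi_M$, where $M\ge3r$ and the points are generic before whitening. Then $s^\star=g(\{0\})$.

Part (c) says that for generic discrete signals, only the first stage of learning matters.

ReLU networks have $g^\star\le2$ [DLB25]. By Lemma 3, every such network with a sparse first layer therefore has exponent $1$, $3/2$ or $2$.

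**Corollary 7 (Two-component MSLR).** Fix $\theta_1,\theta_2$, $\phi\in(0,1)$, $\sigma\ge0$ and a profile $\pi$. Then $s^\star=2$ if
$$\phi=\tfrac12,\qquad\theta_1\ne\theta_2,\qquad|\langle\xi,\theta_1\rangle|=|\langle\xi,\theta_2\rangle|\quad\pi\text{-almost surely}.\tag{6}$$
In every other case $s^\star=1$.

So a mixture is hard exactly when it is balanced and its two signals are distinct but differ only in the signs of their entries.

This refines the hardness result of [AV23] for partially symmetric mixtures. These are balanced mixtures whose signals have opposite entries on $\Theta(k)$ coordinates. Their reduction adds the same vector to both signals, so its outputs have equal supports. By Corollary 7, hardness does not extend to instances in which a constant fraction of the joint support belongs to only one signal. There $\tilde O(k)$ samples suffice, although CORR misses every cancelling coordinate.

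**Corollary 8 (Two experts with a linear gate).** Let $r=3$, $\sigma\ge0$ and
$$y=z_1+\operatorname{sign}(z_2)\,z_3+\mathcal N(0,\sigma^2).$$
The experts are $B(e_1\pm e_3)$ and the gate is $Be_2$.

(a) If $\pi$ is uniform on $\{\pm1\}^3$, then $s^\star=1$.

(b) If $\pi$ is the equal mixture of the uniform laws on $\sqrt2(\pm1,\pm1,0)$ and on $\sqrt2(0,0,\pm1)$, then $s^\star=3/2$.

(c) If $\pi$ is uniform on $\{\pm\sqrt3e_1,\pm\sqrt3e_2,\pm\sqrt3e_3\}$, then $s^\star=2$.

In case (b), the experts satisfy (6). They would need $k^2$ samples if the labels were independent coin flips. An unknown halfspace gate on the coordinates where they agree lowers this to $k^{3/2}$.

## 3 Proof Ideas

**Low-degree lower bounds.** Fix an incomplete $U$ and reveal the known part of $B$. We randomize the located part by permuting rows within small groups. We randomize the hidden part by choosing its positions and signs. Two independent draws then have located overlap of order $k^{-1/2}$ and hidden overlap of order $1/\kappa$. An active pair contributes about $n/(\kappa^ak^{b/2})$ to the Hermite expansion.

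Below $N(U)$, all these contributions are small. Hypercontractivity then shows that low-degree polynomials have comparable norms under the true law and under a Gaussian law. This turns the expansion into a bound on estimation error.

**Estimating one tensor.** For each tuple of $a$ coordinates, we test whether the corresponding slice of (5) vanishes. The relevant slices have squared norm at least of order $k^{-a}$. A slice of order $b$ on $O(k)$ coordinates can be tested at noise level $k^{b/2}/n$. This accounts for the sample size $k^{a+b/2}$. After screening, the remaining problem is dense.

**Making progress.** Let $U$ consist of all $u$ such that some program can approximate $Bu$. The sine transform gives access to the known space of $U$, and $\Omega$ gives access to its located space. If $U$ were incomplete, an affordable active pair would produce a vector outside $U$. Spurious list members are harmless, since every vector estimated in the last round lies in the column space of $B$.

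## 4 Discussion

For a fixed link, the difficulty of sparse regression depends on which Hermite coefficients vanish and on what one signal reveals about the entries of another. Definition 2 combines these two effects. The symmetric barrier of [AV23] and the generative leap of [DLB25] are both instances of it.

Several questions remain.

- We keep the link fixed, so vanishing signal-to-noise ratios are not covered.
- A profile has a single sparsity scale. For signals with several scales, we have only the worst-case bound of Corollary 6(a).
- We have not optimized the logarithmic factors or the dependence on $D$.
- If $p<k^2$, it can happen that $N^\star<k$. The algorithm then uses $\tilde O(k)$ samples, but our lower bound is only $N^\star=\sqrt p$.

It would also be interesting to derive the $k^{3/2}$ barrier from a standard average-case assumption.

## A Proofs of Low-Degree Lower Bounds

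Fix an incomplete $U$ with $N(U)=N^\star$. The value $N(U)$ depends on $U$ only through its active pairs with $a+b\le2g^\star$. We may therefore choose $U$ from a fixed finite family, and constants may depend on it.

### A.1 The hard prior

**Lemma 9.** There is a finite list $\xi_1,\dots,\xi_M\in\mathbb R^r$, divided into *groups* and *singles*, whose symmetrized empirical law is within $\epsilon/2$ of $\pi$ in $W_2$, and which satisfies
$$\frac1M\sum_{\text{grouped }j}\bar\xi_j\bar\xi_j^\top=Q_0,\qquad\frac1M\sum_{\text{grouped }j}(\xi_j-\bar\xi_j)(\xi_j-\bar\xi_j)^\top=Q_1,\qquad\frac1M\sum_{\text{single }j}\xi_j\xi_j^\top=Q_2.$$
Here $\bar\xi_j$ is the mean of the group containing $j$.

*Proof.* Fix an integer $h\ge2$. Draw a value of $P_U\xi$, and then draw $h$ conditionally independent copies of $\xi$ given that value. If the value is zero, declare the copies singles. Otherwise make them a group, and translate the group so that its mean is $m$. The translation has mean square at most $r/h$. Almost surely, group means lie in $\mathcal V_0$, deviations from group means lie in $\mathcal V_1$, and singles lie in $\mathcal V_2$.

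Repeat this experiment independently. By the law of large numbers, the three displayed averages $\hat Q_0,\hat Q_1,\hat Q_2$ converge to $Q_0$, $(1-1/h)Q_1$ and $Q_2$. The empirical law converges in $W_2$ to a law within $\sqrt{r/h}$ of $\pi$.

For $i=0,1,2$, apply the map $Q_i^{1/2}\hat Q_i^{-1/2}$ of $\mathcal V_i$ to the means, the deviations and the singles, respectively. This makes the three identities exact. The maps are arbitrarily close to the identity when $h$ and the number of repetitions are large. Finally, symmetrization does not increase the distance to the symmetric law $\pi$. ∎

Take $q=\lfloor k/M\rfloor$ copies of this list and divide every vector by $\sqrt{qM}$. Assign each of the $qM$ vectors its own block of $\lfloor p/k\rfloor$ coordinates. Form $B$ by making the following choices independently.

- For each group, place its vectors in uniformly random order at the first coordinates of its blocks.
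- For each single, place it at a uniformly random coordinate of its block, with a uniformly random sign.

Write $B=B^{(0)}+B^{(1)}+B^{(2)}$ for the contributions of the group means, the deviations and the singles. The matrix $B^{(0)}$ is deterministic.

Let $\mathcal E_1\subseteq\mathbb R^p$ consist of the vectors that are supported on the group positions and sum to zero on each group. Let $\mathcal E_2$ be the coordinate space of the blocks of the singles. These are fixed orthogonal subspaces. For $i=1,2$, the columns of $B^{(i)}$ lie in $\mathcal E_i$. The columns of $B^{(0)}$ are orthogonal to $\mathcal E=\mathcal E_1\oplus\mathcal E_2$.

Lemma 9 gives $B^{(i)\top}B^{(i)}=Q_i$. Hence $B^\top B=I$, and $B\in\mathcal B(\pi,\epsilon)$ for large $k$. We can write
$$B^{(i)}=V_iQ_i^{1/2},$$
where $V_i:\mathcal V_i\to\mathbb R^p$ is an isometry. Then $V=(V_1,V_2)$ is an isometry from the external direct sum $\mathcal V_1\oplus\mathcal V_2$ into $\mathcal E$.

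Let $V'$ be an independent copy of $V$. Put $R_i=V_i^\top V_i'$ and
$$\Xi=\max\{\sqrt k\,\|R_1\|_{\rm op},\ \kappa\|R_2\|_{\rm op}\}.$$
Each entry of $R_1$ or $R_2$ is a sum of at most $k$ independent centered variables, each bounded by $C/k$. For $R_2$, each variable is nonzero with probability at most $2k/p$. By Bernstein's inequality, the $L^d$ norms of the entries are at most $Cd/\sqrt k$ for $R_1$ and at most $C(\sqrt{d/p}+d/k)$ for $R_2$. Therefore
$$\mathbb E\,\Xi^d\le(Cd)^d\qquad(d\ge1).\tag{7}$$

### A.2 Conditional Hermite moments

For one sample, define the augmented response $\bar y=(y,P_{\mathcal E^\perp}x)$. Given $V$, the vectors $G_i=V_i^\top x$ are independent standard Gaussians, and
$$B^\top x=\sum_{i=0}^2Q_i^{1/2}G_i.$$
The joint law of $(\bar y,G_1,G_2)$ does not depend on $V$. In particular, $\bar Y=(\bar y_1,\dots,\bar y_n)$ is independent of $V$.

Let $x_{\mathcal E}$ be the component of $x$ in $\mathcal E$, and let $X_{\mathcal E}$ collect these components over the $n$ samples. Let $(h_\alpha)$ be the orthonormal Hermite basis for the standard Gaussian measure on $\mathcal E^n$. Define
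$$\Lambda_\alpha(V)=\mathbb E[h_\alpha(X_{\mathcal E})\mid\bar Y,V],\qquad K_d(V,V')=\mathbb E_{\bar Y}\sum_{|\alpha|=d}\Lambda_\alpha(V)\Lambda_\alpha(V').$$

**Lemma 10.** If $\rho=(n/N^\star)^{1/(4g^\star)}\le1$, then $|K_d|\le(4r\rho\,\Xi)^d$ for every $d\ge0$.

*Proof.* Put $\eta_s=\mathbb E[H_s(G_1,G_2)\mid y,G_0]$. The part of $P_{\mathcal E^\perp}x$ orthogonal to the range of $V_0$ is independent of $(y,G_0,x_{\mathcal E})$. By (1),
$$\mathbb E[H_s(x_{\mathcal E})\mid\bar y,V]=V^{\otimes s}\eta_s.$$
The samples are independent given $V$. So $K_d$ is the coefficient of $u^d$ in the formal series
$$\Big(1+\sum_{s\ge1}\psi_su^s\Big)^n,\qquad\psi_s=\mathbb E\big\langle\eta_s,(R_1\oplus R_2)^{\otimes s}\eta_s\big\rangle.\tag{8}$$

We first show that only active pairs contribute to $\eta_s$. The map $Av=(Q_0^{1/2}v,Q_1^{1/2}v,Q_2^{1/2}v)$ is an isometry. By (1),
$$\mathbb E[\mathbf 1\{y\le t\}H_j(G_0,G_1,G_2)]=A^{\otimes j}\zeta_{j,t}\qquad(j\ge1).$$
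Suppose $(a,b)\ne(0,0)$ is inactive. Let $f$ be a product of Hermite polynomials of degree $a$ in $G_2$ and degree $b$ in $G_1$. The last identity shows that $\mathbb E[f\,\mathbf 1\{y\le t\}\mid G_0]$ is orthogonal to every polynomial in $G_0$, so it vanishes. This holds for every rational $t$, and hence $\mathbb E[f\mid y,G_0]=0$.

The operator $(R_1\oplus R_2)^{\otimes s}$ is block diagonal. Also $\mathbb E\|\eta_s\|_F^2\le\mathbb E\|H_s(G_1,G_2)\|_F^2\le(2r)^s$. Thus
$$|\psi_s|\le(2r\Xi)^s\max_{\substack{(a,b)\text{ active}\\ a+b=s}}\kappa^{-a}k^{-b/2}\le\frac{(2r\Xi)^s}{\max\{N^\star,k^{s/2}\}}.$$

Since $1\le n\le N^\star\le k^{g^\star}$, we have $\rho\ge k^{-1/4}$. If $s\le4g^\star$, then $n/N^\star\le\rho^s$. If $s>4g^\star$, then $n/k^{s/2}\le k^{-s/4}\le\rho^s$. In both cases,
$$n|\psi_s|\le(2r\rho\,\Xi)^s.$$

Now expand (8) and use $\binom nj\le n^j$. For $d\ge1$, each of the $2^{d-1}$ compositions of $d$ contributes at most $(2r\rho\,\Xi)^d$. Also $K_0=1$. ∎

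### A.3 Proof of Theorem 4

We may assume that $\rho D^2$ is smaller than any prescribed constant. Otherwise the claim is vacuous for large $C$. In this subsection, norms of polynomials refer to the standard Gaussian measure on $\mathcal E^n$.

*Step 1: comparison of norms.* Given $\bar Y$, put
$$L_d=\sum_{|\alpha|=d}\mathbb E_V[\Lambda_\alpha(V)]\,h_\alpha.$$
By Lemma 10 and (7),
$$\mathbb E_{\bar Y}\|L_d\|_2^2=\mathbb E\,K_d\le(C\rho d)^d.$$
For a polynomial $f$ of degree at most $D$, expanding $f^2$ in the Hermite basis gives
$$\mathbb E[f(X_{\mathcal E})^2\mid\bar Y]=\|f\|_2^2+\sum_{d=1}^{2D}\langle f^2,L_d\rangle.$$
Hölder's inequality and (2) give
$$|\langle f^2,L_d\rangle|\le\|f\|_{2+2/D}^2\,\|L_d\|_{D+1}\le e^2D^{d/2}\|f\|_2^2\,\|L_d\|_2.$$

Call $\bar Y$ *good* if $e^2\sum_{d=1}^{2D}D^{d/2}\|L_d\|_2\le1/2$. By Markov's inequality,
$$\mathbb P(\bar Y\text{ is not good})\le2e^2\sum_{d=1}^{2D}(2C\rho D^2)^{d/2}\le C'D\sqrt\rho.\tag{9}$$
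For good $\bar Y$, all polynomials $f$ of degree at most $D$ satisfy
$$\mathbb E[f(X_{\mathcal E})^2\mid\bar Y]\ge\tfrac12\|f\|_2^2.\tag{10}$$

*Step 2: correlation with the target.* Let $\tilde B=B^{(1)}+B^{(2)}$ and
$$\Theta=P_{\mathcal E}BB^\top P_{\mathcal E}=\tilde B\tilde B^\top.$$
Since $Q_0$ is singular, $\|\Theta\|_F^2=\|I-Q_0\|_F^2\ge1$. For two independent draws,
$$0\le\langle\Theta,\Theta'\rangle=\|\tilde B^\top\tilde B'\|_F^2\le C\,\Xi^2/k.$$
Define $\Upsilon^2=\sum_{|\alpha|\le D}\|\mathbb E_V[\Theta\Lambda_\alpha(V)]\|_F^2$. By Lemma 10 and (7),
$$\mathbb E\,\Upsilon^2=\sum_{d=0}^D\mathbb E[\langle\Theta,\Theta'\rangle K_d]\le\frac Ck\sum_{d=0}^D(d+2)^2(C\rho D)^d\le\frac{C'}k.\tag{11}$$

*Step 3: the error.* Let $F$ be a degree-$D$ estimator. Given $\bar Y$, write
$$P_{\mathcal E}FP_{\mathcal E}=\sum_{|\alpha|\le D}F_\alpha h_\alpha(X_{\mathcal E}),\qquad\nu^2=\sum_\alpha\|F_\alpha\|_F^2.$$
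For good $\bar Y$, apply (10) to each entry and Cauchy–Schwarz to the cross term. This yields
$$\mathbb E\big[\|F-BB^\top\|_F^2\mid\bar Y\big]\ge\mathbb E\big[\|P_{\mathcal E}FP_{\mathcal E}-\Theta\|_F^2\mid\bar Y\big]\ge1+\tfrac12\nu^2-2\nu\Upsilon\ge1-2\Upsilon^2.$$
For other $\bar Y$, the error is nonnegative. Averaging and using (9) and (11) proves the theorem. ∎

Finally, suppose that $\pi$ has finite support and rational weights. In Lemma 9, take a list whose empirical law is exactly $\pi$, and group its members by their nonzero values of $P_U\xi$. If $M$ divides $k$, the prior is supported on signed row permutations of one matrix. The loss and the class of estimators are invariant under signed permutations. Averaging over them gives the same bound for the uniform prior on that orbit.

## B Proofs for Efficient Algorithms

We use one elementary fact repeatedly. Suppose that $A$ has rank at most $r$ and that $P$ projects onto the top $r$ left singular vectors of $\hat A$. Then
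$$\|(I-P)A\|_{\rm op}\le\sigma_{r+1}(\hat A)+\|\hat A-A\|_{\rm op}\le2\|\hat A-A\|_{\rm op}.\tag{12}$$

We also use the following bound [Tro16]. Let $S_i$ be independent centered $d_1\times d_2$ matrices, and let $\ell=\log(d_1+d_2)$. Then
$$\mathbb E\Big\|\sum_iS_i\Big\|_{\rm op}\le C\sqrt{\ell v}+C\ell\big(\mathbb E\max_i\|S_i\|_{\rm op}^2\big)^{1/2},\tag{13}$$
where $v=\max\{\|\sum_i\mathbb ES_iS_i^\top\|_{\rm op},\|\sum_i\mathbb ES_i^\top S_i\|_{\rm op}\}$.

### B.1 Estimating one tensor

**Lemma 11.** Fix $s,t$, $C_0\ge1$ and $\epsilon>0$, and let $B$ be any matrix in Definition 1. Obtain $T$ from $B^{\otimes s}\zeta_{s,t}$ as follows, where $a+b\ge1$:

- leave $a$ arguments free;
- restrict $b$ arguments to given coordinate sets of size at most $C_0k$;
- fix the other arguments at given vectors of norm at most $C_0$.

Then there are polynomial-time estimators with the following guarantees.

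(i) If $a+b=1$ and $n\ge C\log p$, then with probability at least $1-1/p$,
$$\operatorname{supp}\hat T\subseteq\operatorname{supp}T,\qquad\|\hat T-T\|_\infty\le C\sqrt{\log p/n}.$$

(ii) If $n\ge C\max\{k,\kappa^ak^{b/2}\}\log^Cp$, then $\|\hat T-T\|_F\le\epsilon$ with probability at least $1-C/\log p$.

*Proof.* Apply the same restrictions and contractions to $\mathbf 1\{y\le t\}H_s(x)$. By (3), the result has mean $T$. Write it as $T+Z$. By (1) and (2),
$$\|T\|_F\le C,\qquad\|\langle Z,A\rangle\|_q\le Cq^{s/2}\|A\|_F\quad(q\ge2).\tag{14}$$
The flattening of $T$ along any one argument has rank at most $r$.

For (i), estimate each entry by a median of $O(\log p)$ batch means. With the stated probability, all errors are at most $\tau=C\sqrt{\log p/n}$. Then set to zero every estimate of magnitude at most $\tau$. Since $T$ is $k$-sparse, this also proves (ii) when $a+b=1$.

For the rest of (ii), discard samples if necessary so that $n\le p^C$. We use $O(\log p)$ independent batches of equal size $n'$.

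*A Gram estimate.* Flatten $T$ along one argument into a $d\times N$ matrix, and suppose $n'\ge d$. Let $T_1=T+W_1$ and $T_2=T+W_2$ be two independent batch means.

Let $A$ be a fixed $N\times N'$ matrix with $\|A\|_{\rm op}\le1$. By (14),
$$\|\mathbb E\,ZAA^\top Z^\top\|_{\rm op}\le CN',\qquad\|\mathbb E\,A^\top Z^\top ZA\|_{\rm op}\le Cd,\qquad\mathbb E\max_{i\le n'}\|Z_iA\|_F^2\le\tilde O(dN').$$
The last bound uses $q=2+\log n'$. From (13) and $n'\ge d$, we get for every fixed $A$
$$\mathbb E\|W_1A\|_{\rm op}\le\|A\|_{\rm op}\,\tilde O\Big(\sqrt{(d+N')/n'}\Big).$$
Use this with $A=T^\top$, with $A=I$, and conditionally on $W_2$ with $A=W_2^\top$. We obtain
$$\mathbb E\|T_1T_2^\top-TT^\top\|_{\rm op}\le\tilde O\Big(\|T\|_F\sqrt{\frac d{n'}}+\frac{\sqrt{d(d+N)}}{n'}\Big).\tag{15}$$

*The dense routine.* Suppose the arguments of $T$ have dimensions $d_1,\dots,d_j$. We show by induction on $j$ that $\tilde O(k+\sqrt{d_1\cdots d_j})$ samples suffice for any fixed accuracy. The case $j=1$ follows from (i).

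For $j\ge2$, flatten along the smallest dimension, so that $d\le N$. By (15) and Markov's inequality, $\|T_1T_2^\top-TT^\top\|_{\rm op}$ is below any prescribed $\delta>0$, except with probability $C/\log p$. Let $P=\sum_iu_iu_i^\top$ project onto the top $r$ left singular vectors of $T_1T_2^\top$. By (12),
$$\|(I-P)T\|_F^2\le r\|(I-P)TT^\top\|_{\rm op}\le2r\delta.$$
Now $PT=\sum_iu_i\otimes T(u_i,\cdot)$. Each $T(u_i,\cdot)$ has the form in the lemma, with one fewer free or restricted argument. We estimate these tensors inductively on fresh batches.

This proves (ii) if $a=0$ or $\kappa=\sqrt p$.

*Screening.* Suppose now that $a\ge1$ and $\kappa=k$. For $J\in[p]^a$, let $T_J$ be the slice obtained by fixing the free arguments at the coordinate vectors indexed by $J$. The bounds above apply to each slice. Put $\lambda=\epsilon^2/(4k^a)$. We test $T_J=0$ against $\|T_J\|_F^2\ge\lambda$.

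If $b\le1$, use the statistic $\langle T_{1,J},T_{2,J}\rangle$. Its mean is $\|T_J\|_F^2$. By (14), its variance is at most
$$C\big(\|T_J\|_F^2/n'+k^b/n'^2\big).$$

If $b\ge2$, flatten the slices and use $\|T_{1,J}T_{2,J}^\top\|_{\rm op}$. It estimates $\|T_J\|_{\rm op}^2$, which is at least $\|T_J\|_F^2/r$. By (15), its expected error is
$$\tilde O\big(\|T_J\|_F\sqrt{k/n'}+k^{b/2}/n'\big).$$

By assumption, $n'\lambda$ exceeds $k^{b/2}$ by a large power of $\log p$. In both cases, comparing the statistic with $\lambda/(2r)$ therefore errs with probability at most $1/4$. Take a majority over $O(\log p)$ repetitions. With probability at least $1-1/p$, every zero slice is rejected and every slice with $\|T_J\|_F^2\ge\lambda$ is accepted.

Let $I$ be the set of coordinates that occur in accepted tuples. It contains only nonzero rows of $B$, so $|I|\le k$. At most $k^a$ slices are nonzero. Restricting the free arguments to $I$ therefore changes $T$ by at most $\sqrt{k^a\lambda}=\epsilon/2$. The dense routine estimates the restricted tensor within $\epsilon/2$ from $\tilde O(k+k^{(a+b)/2})$ further samples. ∎

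### B.2 Making progress

This subsection is deterministic. Fix a finite set $\mathcal P$ of pairs that contains $(1,0)$ and contains an active pair for every incomplete subspace. We consider programs whose queries have $(a,b)\in\mathcal P$.

A vector $w=w(B)$ is *findable* if, for every $\delta>0$, there are a program and an $\epsilon>0$ with the following property. For all $k,p$ and all $B\in\mathcal B(\pi,\epsilon)$, if every tensor (5) is estimated within $\epsilon$, then the final list contains a vector within $\delta$ of $w(B)$.

Below, $o(1)$ tends to zero with $\epsilon$, uniformly in $k,p,B$. Programs can be concatenated, so findable vectors are closed under linear combinations. They are also closed under $o(1)$ perturbations. If $f$ is continuous and even, has at most quadratic growth, and vanishes at zero, then convergence in $W_2$ gives
$$\frac1k\sum_jf(\sqrt kB_j)=\mathbb E f(\xi)+o(1).\tag{16}$$

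**Proposition 12.** There are findable vectors $w_1,\dots,w_r$ with $B^\top w_i=e_i+o(1)$.

*Proof.* Let $U=\{u:Bu\text{ is findable}\}$. This is a subspace. Let $m$, $Q_i$ and $\mathcal V_i$ be as in Definition 2.

*Step 1: known directions.* For $u\in U$, the vector $w=k^{-1/2}\sin(\sqrt kBu)$ is findable, because the transform is 1-Lipschitz. By (16),
$$B^\top w=\mathbb E[\xi\sin\langle u,\xi\rangle]+o(1)=\mathbb E[m\sin\langle u,\xi\rangle]+o(1).$$

These limits span $\mathcal V_0$. To see this, suppose that $v$ is orthogonal to all of them. The corresponding cosine moments vanish by symmetry, so $\mathbb E[\langle v,m\rangle e^{i\langle u,\xi\rangle}]=0$ for all $u\in U$. Since $m$ is a function of $P_U\xi$, uniqueness of Fourier transforms gives $\langle v,m\rangle=0$ almost surely.

Thus every $l\in\mathcal V_0$ equals $B^\top w+o(1)$ for some findable $w$. It remains to prove that $\mathcal V_0=\mathbb R^r$.

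*Step 2: located directions.* By Fubini's theorem, there is $u_0\in U$ such that $\langle u_0,\xi\rangle\ne0$ almost surely on $\{P_U\xi\ne0\}$. As $u_0$ is scaled up, the matrix
$$\Gamma=\mathbb E[\omega(\langle u_0,\xi\rangle)^2\xi\xi^\top]$$
increases to $Q_0+Q_1$. Fix a scale at which $\Gamma$ has range $\mathcal M=\mathcal V_0+\mathcal V_1$, and put $\Omega=\Omega(Bu_0)$. By (16),
$$B^\top\Omega^2B=\Gamma+o(1).\tag{17}$$

For every $w$ and every $R>0$,
$$\|(\Omega(w)-\Omega)B\|_F^2\le R^2\|w-Bu_0\|^2+\sum_j\|B_j\|^2\,\mathbf 1\{\sqrt k\|B_j\|>R\}.\tag{18}$$
By (16), applied to a continuous majorant, the last sum is arbitrarily small when $R$ is large and $\epsilon$ is small. So an accurate approximation of $Bu_0$ gives an accurate approximation of $\Omega B$ inside (5).

*Step 3: an active pair.* Suppose that $U$ is incomplete, and take an active pair $(a,b)\in\mathcal P$. Then there are $l_i\in\mathcal V_0$ such that the symmetric form
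$$\zeta=\zeta_{s,t}(\cdot,\dots,\cdot,l_1,\dots,l_{s-a-b})$$
satisfies $\zeta(v_1,\dots,v_{a+b})\ne0$ for some $v_1,\dots,v_a\in\mathcal V_2$ and $v_{a+1},\dots,v_{a+b}\in\mathcal V_1$.

By Steps 1 and 2, some query estimates
$$T=\big(B^{\otimes a}\otimes(\Omega B)^{\otimes b}\big)\zeta$$
to any desired accuracy. It follows that
$$T(\cdot,x_2,\dots,x_{a+b})\text{ is findable for all bounded }x_i=x_i(B).\tag{19}$$
The vectors $x_i$ need not be findable. Indeed, by (12), the vector in (19) is close to a bounded linear combination of the $r$ vectors returned by the query. Finitely many Combine instructions produce a net of all such combinations.

We now construct $u\in U$ with $\langle u,v_1\rangle\ne0$. This contradicts $U\perp\mathcal V_1+\mathcal V_2$ and finishes the proof.

*Case $a\ge1$.* In (19), take $x_i=Bv_i$ for $i\le a$. For $i>a$, take $x_i=\Omega B\Gamma^+v_i$, where $\Gamma^+$ is the pseudoinverse. By (17), the result is $Bu+o(1)$, where
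$$u=\zeta(\cdot,v_2,\dots,v_{a+b}).$$
Hence $u\in U$ and $\langle u,v_1\rangle\ne0$.

*Case $a=0$.* Define
$$E=\operatorname{span}\{P_{\mathcal M}\zeta(\cdot,v_2',\dots,v_b'):v_i'\in\mathcal M\}.$$
By (17), $\Omega BP_{\mathcal M^\perp}=o(1)$. Taking $x_i=\Omega B\Gamma^+v_i'$ in (19) therefore shows that $\Omega Be$ is findable for every $e\in E$. A Restrict instruction and (18) then show that $\Omega^2Be$ is findable.

On $\mathcal M^b$, the symmetric form $\zeta$ depends on each argument only through its projection onto $E$. Since $\Gamma$ is positive definite on $\mathcal M$, the map $P_E\Gamma$ is invertible on $E$. Choose $u_i\in E$ with $P_E\Gamma u_i=P_Ev_i$, and put
$$u=\zeta(\cdot,\Gamma u_2,\dots,\Gamma u_b).$$
Then $\langle u,v_1\rangle=\zeta(v_1,\dots,v_b)\ne0$.

Make a $(1,0)$-query whose inputs approximate the vectors $\Omega^2Bu_i$ and the vectors that Step 1 provides for the $l_i$. By (17), it estimates $Bu$ to any desired accuracy. Hence $u\in U$. ∎

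### B.3 Proof of Theorem 5

Let $\mathcal P=\{(a,b)\ne(0,0):\kappa^ak^{b/2}\le N^\star\}$. By Definition 2 and Lemma 3, it has the properties required in Appendix B.2. Only finitely many such sets occur as $k$ and $p$ vary, so all constants can be chosen uniformly.

By (4), finitely many vectors $\zeta_{s,t}(\cdot,e_{i_2},\dots,e_{i_s})$ span $\mathbb R^r$. Choose $\delta>0$ so that the matrix of these vectors keeps its $r$th singular value above some $c>0$ when each $e_i$ is moved by at most $\delta$. Proposition 12 gives a program and an $\epsilon>0$ for which the final list contains vectors $w_i$ with $\|B^\top w_i-e_i\|\le\delta$.

Run this program on half of the samples. It makes a bounded number of queries. Answer each by Lemma 11(ii) on its own batch, restricting $b$ arguments to the support of $\Omega(w_0)$ and then multiplying them by $\Omega(w_0)$. The inputs of each query are independent of its batch. With probability at least $1-C/\log p$, all errors are at most $\epsilon$.

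On the other half, apply Lemma 11(i) to the vector
$$B\,\zeta_{s,t}(\cdot,B^\top w_2',\dots,B^\top w_s')$$
for each chosen $(s,t)$ and each tuple $w_2',\dots,w_s'$ from the list. These vectors form a matrix $BY$ with a bounded number of columns and $\sigma_r(Y)\ge c$. With probability at least $1-C/p$, the estimated matrix $\hat A$ vanishes on the zero rows of $B$ and has entrywise error at most $C\sqrt{\log p/n}$.

Let $\hat\Pi$ project onto the top $r$ left singular vectors of $\hat A$. By (12),
$$\|\hat\Pi-BB^\top\|_F=\sqrt2\,\|(I-\hat\Pi)B\|_F\le\frac{2\sqrt{2r}}c\|\hat A-BY\|_{\rm op}\le C\sqrt{\frac{k\log p}n}.$$
Let $\hat S$ be the set of nonzero rows of $\hat A$. Row $j$ of $BY$ has norm at least $c\|B_j\|$, which gives the claim about $\hat S$. ∎

## C Proofs for the Special Cases

We call $\min(a+b/2)$, taken over the active pairs at $U$, the *cost* of $U$.

**The generative leap.** In [DLB25], the leap is the maximum of $g(S_i)$ along a flag that starts at $S_0=\{0\}$. The space $S_{i+1}$ adds to $S_i$ the directions seen by the coefficients with $g(S_i)$ arguments in $S_i^\perp$ and the rest in $S_i$.

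Given a proper subspace $U$, take the last $i$ with $S_i\subseteq U$. One of these coefficients is then nonzero with its first argument in $U^\perp$. Splitting the other arguments along $U\oplus U^\perp$ gives $g(U)\le g(S_i)$. So their definition agrees with our $g^\star$.

**Proof of Corollary 6.** (a) Define findability uniformly over all matrices in Definition 1, using $\mathcal P=\{(a,0):1\le a\le g^\star\}$. Suppose that $U=\{u:Bu\text{ is findable}\}$ is proper. Take a nonzero coefficient with $g(U)$ arguments $v_i\in U^\perp$ and the other arguments $l_i\in U$. The vectors $Bl_i$ are findable. The case $a\ge1$ of Proposition 12, with $b=0$, then gives $u\in U$ with $\langle u,v_1\rangle\ne0$. This is a contradiction, and it uses no profile. Hence $U=\mathbb R^r$, and Appendix B.3 applies.

For the second claim, choose $U$ with $g(U)=g^\star$ and take
$$\pi=\tfrac12\mathcal N(0,2P_U)+\tfrac12\mathcal N(0,2P_{U^\perp}).$$
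Then $(\mathcal V_0,\mathcal V_1,\mathcal V_2)=(U,\{0\},U^\perp)$, so $N(U)=\kappa^{g^\star}$.

(b) For every nonzero proper $U$, we have $(\mathcal V_0,\mathcal V_1,\mathcal V_2)=(U,U^\perp,\{0\})$. Its cost is $g(U)/2$. The cost of $\{0\}$ is $g(\{0\})$.

(c) Let $0\ne u\in U$, and partition the indices according to $|\langle u,\xi_i\rangle|$. A class of size $j$ with a nonzero value gives $j-1$ vectors $\xi_i\pm\xi_{i'}$ orthogonal to $u$. The class with value zero gives one such vector for each member. These are combinations of the $\xi_i$ with linearly independent coefficient vectors, so generically any $r$ of them span $\mathbb R^r$. There are therefore at most $r-1$ of them.

It follows that all but at most $2r-2$ of the points $\xi_i$ are determined by their projections onto $U$. These points lie in $\mathcal V_0$, and generically they span $\mathbb R^r$. So $\{0\}$ is the only incomplete subspace. ∎

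For the next two proofs, note that a linear functional annihilates $\zeta_{s,t}$ for all $t$ exactly when it annihilates $\mathbb E[e^{i\lambda y}H_s(z)]$ for all real $\lambda$. Both conditions say that it annihilates $\mathbb E[H_s(z)\mid y]$ almost surely. Gaussian integration by parts gives
$$\mathbb E[e^{i\lambda\langle\theta,z\rangle}H_s(z)]=\frac{(i\lambda)^s}{\sqrt{s!}}\,e^{-\lambda^2\|\theta\|^2/2}\,\theta^{\otimes s}.\tag{20}$$

**Proof of Corollary 7.** Put
$$M_s=\phi\theta_1^{\otimes s}+(1-\phi)\theta_2^{\otimes s},\qquad\mu=M_1,\qquad\Delta=\theta_1-\theta_2.$$
By (20), the span of $\{\zeta_{s,t}\}_t$ is $\operatorname{span}(M_s)$ if $\|\theta_1\|=\|\theta_2\|$. Otherwise it is $\operatorname{span}(\theta_1^{\otimes s},\theta_2^{\otimes s})$. The matrix $M_2$ is positive definite, so (4) holds.

Suppose that an incomplete $U$ has cost greater than $1$. Then $(1,0)$, $(0,1)$ and $(0,2)$ are inactive. The two norms must be equal, since otherwise $\theta_1$ and $\theta_2$ would both be orthogonal to $\mathcal V_1+\mathcal V_2\ne\{0\}$. Positive definiteness of $M_2$ forces $\mathcal V_1=\{0\}$ and makes $(2,0)$ active. So the cost is exactly $2$.

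Since $(1,0)$ is inactive, $\mu\perp\mathcal V_2$. Take $0\ne v\in\mathcal V_2$. As $\theta_1,\theta_2$ span $\mathbb R^r$, we get $\langle\theta_1,v\rangle\ne0$ and $\Delta\neq0$. For $l\in\mathcal V_0$,
$$0=M_2(v,l)=\phi\,\langle\theta_1,v\rangle\langle\Delta,l\rangle,$$
so $\Delta\perp\mathcal V_0$. Because $\mathcal V_1=\{0\}$, almost every $\xi$ lies in $\mathcal V_0\cup\mathcal V_2$. Hence
$$\langle\xi,\mu\rangle\langle\xi,\Delta\rangle=0\quad\text{almost surely}.\tag{21}$$
Taking expectations gives $0=\langle\mu,\Delta\rangle=(\phi-\frac12)\|\Delta\|^2$. Thus $\phi=1/2$, and (21) becomes the last condition in (6).

Conversely, (6) implies (21), equal norms and $\mu\perp\Delta$. For $U=\operatorname{span}(\mu)$, we obtain
$$(\mathcal V_0,\mathcal V_1,\mathcal V_2)=(U,\{0\},\operatorname{span}(\Delta)).$$
Also $M_s(\Delta,\mu,\dots,\mu)=0$ for every $s$. So $U$ has cost $2$. Finally, $s^\star\ge1$ always holds by Lemma 3. ∎

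**Proof of Corollary 8.** Consider the entry of $\zeta_{s,t}$ in which $e_i$ occurs $\alpha_i$ times. Condition on $z_2$ and apply (20). The entry is nonzero for some $t$ exactly when
$$\mathbb E[\operatorname{sign}(z_2)^{\alpha_3}H_{\alpha_2}(z_2)]\ne0.$$
This holds exactly when $\alpha_2=0$ and $\alpha_3$ is even, or when $\alpha_2$ and $\alpha_3$ are both odd.

In particular, the first-order coefficients span $\operatorname{span}(e_1)$. Fix $t$ with $\zeta_{2,t}(e_2,e_3)\ne0$. Since $\zeta_{2,t}(e_2,e_2)=0$, this form is nondegenerate on $\operatorname{span}(e_2,e_3)$. So (4) holds.

Take $U=\operatorname{span}(e_1)$, for which $\mathcal V_0=U$. In case (a), both $e_2$ and $e_3$ are located. In case (b), $e_2$ is located and $e_3$ is hidden. In case (c), both are hidden. The costs are $1$, $3/2$ and $2$.

It remains to bound the cost of every other incomplete $U$. If $e_1$ is not orthogonal to $\mathcal V_1+\mathcal V_2$, the cost is at most $1$. Otherwise $\mathcal V_1+\mathcal V_2\subseteq\operatorname{span}(e_2,e_3)$, and nondegeneracy gives an active pair with $a+b\le2$. This settles (c).

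In this situation, every atom of $\pi$ with $P_U\xi=0$ lies in $\mathcal V_2$ and so has first entry zero. In case (a), this forces $\mathcal V_2=\{0\}$, so the cost is at most $1$.

In case (b), it gives $\mathcal V_2\subseteq\operatorname{span}(e_3)$ and $e_2\in\mathcal V_0+\mathcal V_1$. If $\mathcal V_2=\{0\}$, the cost is at most $1$. Otherwise $\zeta_{2,t}(e_3,e_2)\ne0$ makes $(1,0)$ or $(1,1)$ active, and the cost is at most $3/2$. ∎
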